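# The worst-case price of mean field optimality for memoryless core allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A malleable job can run on any number of cores, at a speed given by a concave speedup function. Two kinds of guarantee are known for dividing $n$ cores among such jobs. Li, Harchol-Balter and Berg recently showed how to minimize weighted mean response time in the mean field limit, where a stationary workload grows with $n$. Worst-case theory gives *$(\sigma,\beta)$-competitive* policies, which on every input cost at most $\beta$ times the offline optimum on $n/\sigma$ cores. We ask whether one policy can have both guarantees.

For deterministic memoryless policies, which decide from the jobs currently present, the answer is no, even if the policy knows the job sizes and the workload. Whenever $\beta<1/(6\sigma\delta)$, there is a two-class Poisson workload on which no such policy that is $(\sigma,\beta)$-competitive comes within a factor $1+\delta$ of the mean field optimum. The bound extends to policies with memory if competitiveness is required from every point in time.

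This tradeoff is tight up to a constant factor for $\sigma\ge3$ and $\delta\le1$. We construct a policy, tuned to the workload and allowed to time-share a core, that is within $1+\delta$ in mean field and has $\beta=O(1+1/(\sigma\delta))$.

We prove more for policies that only count the jobs of each class. On batches with $\sigma=1$, the best ratio compatible with a mean field factor $1+\delta$ is $(2+o(1))/\delta$ as $\delta\to0$. A single such policy that is within $1+\delta$ on every workload has no bounded competitive ratio for any $\sigma<1/\delta$. The GLAM policy of Li et al. has no bounded competitive ratio for any $\sigma$.

## 1. Introduction

In the problem of Core Allocation to Malleable jobs (CAM), jobs arrive over time and a policy divides $n$ cores among them. Each job has a size, a weight and a concave speedup function. The objective is weighted mean response time.

Li, Harchol-Balter and Berg [1] solved CAM in the mean field regime with two policies. FW-CAM computes a fixed allocation for each class from the workload. GLAM needs no knowledge of the workload and reacts to the jobs present. It is mean field optimal under a global attractor assumption, and [1] proposes it as a heuristic outside the limit.

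Workloads change, so one would like to add a guarantee for inputs that are not stationary. This paper determines how strong such a guarantee can be for a memoryless policy.

### 1.1. Why mean field optimality starves some jobs

Consider one perfectly parallel job of size $n$, together with $\sqrt n$ jobs of size 1 and speedup $(k+1)/2$. A policy that favors efficient use of cores gives each small job one core and gives the rest to the large job. Everything finishes near time 1, and the total response time is about $\sqrt n$. Running the small jobs first gives a total of about 3.

Now suppose that large jobs keep arriving and need almost the whole machine. Cores lent to small jobs then create a backlog that the machine has no room to clear, so starving the small jobs is the right decision. If the stream stops, that decision turns out to have been very expensive. An online policy cannot know when the stream will stop.

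### 1.2. A Brief History of the Two Guarantees

Stochastic work on CAM began with a single speedup function [4]. The mean field results of [1] allow many speedup functions and build on a relaxation with a time-average core budget [2]. Other recent work applies this relaxation to renting GPUs [3], or learns unknown speedup parameters [6]. Optimal schedules are also known for batches with a common power-law speedup [5].

Worst-case work centers on EQUI, which shares the cores equally. For unit weights, EQUI is $(2+\sqrt3)$-competitive on batches [7], and it has a constant ratio on all inputs when $\sigma>2$ [8]. LAPS has a constant ratio for any $\sigma>1$ [9]. At $\sigma=1$, no online policy has a constant ratio [10].

We know of no earlier result relating the two guarantees for malleable jobs.

### 1.3. Our Approach

**Lower bounds.** We construct workloads on which conservation of work forces every nearly optimal policy into a *starved* state. There, about a $\delta$ fraction of the jobs hold almost all the cores. The adversary then stops the arrivals, releases the state as a batch, or chains many such states together. We assume no continuity of the policy and no fluid limit.

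**Upper bound.** Our policy, CAP, starts from fixed allocations like those of FW-CAM. It then limits how far any job may exceed its weighted equal share. The limit is a factor of about $1/\delta$ near the intended operating point, and it tightens away from that point.

### 1.4. Our Contributions

All policies in this paper are deterministic. The *mean field ratio* of a policy is its limiting cost divided by the mean field optimum.

- (Section 5) On suitable workloads, mean field ratio $1+\delta$ rules out every $\beta<1/(6\sigma\delta)$. This holds for all memoryless policies. It holds for arbitrary policies if the guarantee must apply from every point in time.
- (Section 6) For counting policies, mean field ratio $1+\delta$ on a suitable workload rules out every batch ratio below $2+2/\delta$. If the same policy achieves $1+\delta$ on all workloads, its competitive ratio is unbounded for every $\sigma<1/\delta$. GLAM's ratio is unbounded for every $\sigma$.
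- (Section 7) CAP is a counting policy that is tuned to a workload and may time-share a core. It matches the first bound up to a constant for $\sigma\ge3$, and it matches the batch bound to leading order. Its mean field guarantee holds for renewal arrivals and general sizes with finite means, without an attractor assumption.

## 2. Prior Work

### 2.1. Tradeoffs between two guarantees

The closest result in spirit is by Mirrokni, Oveis Gharan and Zadimoghaddam [13]. They show that near-optimality under random arrival order limits the adversarial guarantee in online budgeted allocation. Scheduling with predictions has related tradeoffs between consistency and robustness [14, 15]. There, the difficulty is incorrect information about job sizes, whereas our first lower bound holds with exact sizes. In queueing theory, Wierman and Zwart [16] prove an incompatibility between tail optimality for light-tailed and heavy-tailed sizes.

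### 2.2. Techniques we borrow

Our worst-case analysis splits each job's work according to which schedule gives it more cores. This idea comes from [7, 8]. Ranking by release time comes from [9], and ranking by completion time is the classical squashed-area argument used in [7].

The input in Section 6.3 releases ever more numerous and shorter jobs, as do the classical lower bounds for round robin [11, 12]. Here the policy is unknown, so we must derive its behavior from its mean field guarantee.

## 3. Two Guarantees for CAM: Our Problem Setting

### 3.1. Jobs and Policies

**Jobs.** A job has a release time, a size and a class. Class $i$ fixes a weight $c_i>0$ and a speedup function $s_i$. On $k$ cores, the job's remaining size falls at rate $s_i(k)$. We call $k$ its *width*.

Each $s_i$ is nondecreasing and concave on $[1,\infty)$, with $s_i(1)=1$ and $s_i(k)\le k$. Jobs may time-share a core, so $s_i(k)=k$ on $[0,1]$. Thus $s_i$ is concave on $[0,\infty)$, and $k/s_i(k)$ is nondecreasing.

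Widths in $(0,1)$ are excluded in [1]. Our lower bounds hold under either convention, because the offline schedules we construct never use such widths.

Let $N_i(t)$ be the number of class-$i$ jobs present, and let $C(t)=\sum_i c_iN_i(t)$. The *cost* of a schedule is $\int C(t)\,dt$, its total weighted response time.

**Policies.** A policy specifies a deterministic online rule for each $n$. It may use job sizes and may be designed for a particular workload.

- It is *memoryless* if its allocation depends only on $n$ and the list of jobs present, in arrival order, with their classes and remaining sizes.
- It is *counting* if, whenever fewer than $n$ jobs are present, a job's width depends only on $n$, its class, and the number of jobs of each class.

FW-CAM is memoryless. EQUI and GLAM are both memoryless and counting. With fewer than $n$ jobs present, GLAM uses all the cores and equalizes $c_if_i(k)$ across jobs, subject to $k\ge1$, where
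$$f_i(k)=\frac{s_i'(k)}{s_i(k)-ks_i'(k)}.$$

### 3.2. The Mean Field Ratio

A *workload* has $m$ classes. On $n$ cores, class $i$ arrives as a stationary renewal process with inter-arrival times distributed as $A_i/n$, where $\mathbf E[A_i]=1/\lambda_i$. Its sizes are i.i.d. copies of $X_i$, independent of the arrivals. Put $\rho_i=\lambda_i\mathbf E[X_i]$, and assume $\sum_i\rho_i<1$.

The value per core of the Relaxed problem of [1, 2] is
$$Z^*=\inf\left\{\sum_i\frac{c_i\rho_i}{s_i(k_i)}:\ \sum_i\frac{\rho_ik_i}{s_i(k_i)}\le1,\ k_i\ge1\right\}.\tag{1}$$
We assume $Z^*>0$, which holds whenever some $s_i(k)=o(k)$.

The *mean field ratio* of a policy, started empty, is
$$\limsup_{n\to\infty}\ \limsup_{\tau\to\infty}\ \frac{1}{\tau nZ^*}\,\mathbf E\int_0^\tau C(t)\,dt.$$
By Little's law, this compares the weighted mean response time with the Relaxed lower bound. Mean field optimality corresponds to ratio 1.

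### 3.3. Competitiveness

Let $\sigma\ge1$. A policy is *$(\sigma,\beta)$-competitive* on $n$ cores if, on every finite input, its cost is at most $\beta$ times the optimal offline cost on $n/\sigma$ cores. Inputs may contain any classes. A *batch* is an input whose jobs are all released at time 0.

The *residual input* at time $t$ consists of the jobs the policy then holds, with their remaining sizes, and all later arrivals. The policy is *persistently* $(\sigma,\beta)$-competitive if, for every input and every $t$, its cost after $t$ is at most $\beta$ times the optimal cost of the residual input on $n/\sigma$ cores.

For memoryless policies the two notions coincide. A residual input is itself an input, and the policy behaves identically on it.

For $n\ge\sigma$, a single job that cannot use more than one core shows that $\beta\ge1$.

## 4. Preliminaries: Workloads that force starvation

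All our lower bounds use unit weights and the speedup functions
$$s_i(k)=\frac{k^p+h_i}{1+h_i}\qquad(k\ge1),$$
where $0<p<1$ and $h_i>0$. These satisfy all the assumptions on speedup functions in [1], including the strict ones needed for GLAM.

In Sections 4–6, we multiply class-$i$ sizes by $1+h_i$. A job of width $k\ge1$ then progresses at rate $u_i(k)=k^p+h_i$. We use two facts:

- $u_i(k)\le k+h_i$ for every $k$.
- On any fixed bounded range of widths, $u_i(k)\ge k$ once $p$ is close enough to 1.

Call positive numbers $(h_1,h_2,z)$ *$H$-separated* if
$$h_1\ge H,\qquad h_2\ge Hh_1,\qquad h_2z\le1/H.$$
The associated workload has two Poisson classes. Class 1 brings work at rate $n$, and class 2 brings work at rate $h_2zn$. The size distributions are arbitrary. The load is at most $1/(1+h_1)+z$, which is below 1 for $H\ge2$.

Let $K_i$ be the number of cores held by class $i$, and let $\Lambda_i$ be its total rate of progress. Let $P$ count the class-2 jobs of width zero. Define
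$$G=n+h_1N_1-\Lambda_1.$$
Since $\Lambda_1\le K_1+h_1N_1$, we have $G\ge n-K_1\ge K_2\ge0$.

**Definition 1.** Given $\delta>0$ and $\varepsilon\in(0,1/2]$, the system is *starved* if
$$N_1+P\le(\delta+\varepsilon)zn,\qquad N_2\ge(1-\varepsilon)zn,\qquad G+h_2N_2\le\varepsilon n.$$

We always choose $\varepsilon$ first. We then take $H$ large, fix the separated parameters, take $p$ close to 1, and finally take $n$ large. Write $\langle Y\rangle=\tau^{-1}\mathbf E\int_0^\tau Y(t)\,dt$.

**Lemma 1.** *Fix $\delta,\varepsilon$, and put $\kappa=\varepsilon/(2(\delta+\varepsilon))$. Let $H$ be large enough, let $(h_1,h_2,z)$ be $H$-separated, and let $p$ be close enough to 1. Suppose a policy has mean field ratio at most $1+\delta$ on the associated workload. Then for every large $n$, there are arbitrarily large $\tau$ with*
$$\langle\mathbf 1\{\text{starved}\}\rangle\ge\kappa,\qquad \big\langle(1-N_2/(zn))^+\big\rangle\le\varepsilon\kappa/2.$$

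*Proof.* We first bound $Z^*$. At $p=1$, take $k_1=h_1(1/z-1)$ and $k_2=1$ in (1). The core usage and the cost are, respectively,
$$1-z+\frac{h_2z}{1+h_2}<1,\qquad \frac z{h_1}+\frac{h_2z}{1+h_2}<(1+1/H)z.$$
Both strict inequalities persist for $p$ near 1. Hence $Z^*<(1+1/H)z$.

Put $\alpha=(1+\delta)(1+1/H)$ and $\gamma=\alpha/H$. For large $n$ and large $\tau$,
$$\langle N_1+N_2\rangle\le\alpha zn.\tag{2}$$
We can therefore let $\tau\to\infty$ along a sequence on which $\mathbf E[N_1(\tau)+N_2(\tau)]$ stays bounded.

For any $x$, the unfinished work at $\tau$ is at most $x(N_1(\tau)+N_2(\tau))$ plus the total size of all arrivals larger than $x$. Letting $\tau\to\infty$ and then $x\to\infty$ shows that the expected unfinished work is $o(\tau)$. Thus $\langle\Lambda_1\rangle\to n$ and $\langle\Lambda_2\rangle\to h_2zn$. Below we omit errors that vanish along this sequence.

Conservation of class-1 work gives
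$$\langle K_2\rangle\le\langle G\rangle=h_1\langle N_1\rangle\le\gamma h_2zn.\tag{3}$$
Since $\Lambda_2\le K_2+h_2(N_2-P)$, we obtain $\langle N_2-P\rangle\ge(1-\gamma)zn$. Together with (2) and (3), this yields
$$\langle N_1+P\rangle\le(\delta+2\gamma)zn,\qquad \langle G+h_2N_2\rangle\le2\gamma n.\tag{4}$$

Next we show that $N_2$ is rarely much below $zn$. Let $I(t)$ count the class-2 arrivals whose age at time $t$ is less than their size divided by $h_2$. This is a Poisson variable whose mean increases to $zn$.

A completed job of size $x$, response time $T$ and core-time $A$ satisfies $x\le A+h_2T$. It is therefore counted in $I$ for at most $A/h_2$ time after leaving. Hence $\langle(I-N_2)^+\rangle\le\langle K_2\rangle/h_2$. For large $n$,
$$\langle(zn-N_2)^+\rangle\le\sqrt{zn}+\gamma zn\le2\gamma zn.\tag{5}$$

By (4), (5) and Markov's inequality, the average probability of not being starved is at most
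$$\frac{\delta+2\gamma}{\delta+\varepsilon}+\frac{4\gamma}{\varepsilon}.$$
As $H\to\infty$, we have $\gamma\to0$, so this tends to $1-2\kappa$. This proves the first claim, and (5) proves the second. ∎

## 5. The first lower bound: when the arrivals stop

### 5.1. Intuition

Start from a starved state, let the arrivals continue for time $T=\delta z$, and then stop them. The policy holds about $zn$ class-2 jobs throughout this window.

An offline schedule can instead serve class 2 almost instantly and postpone class 1. It postpones only about $2\delta zn$ jobs, each for time $O(\sigma T)$.

### 5.2. The lower bound

**Theorem 1.** *Let $\delta>0$, $\sigma\ge1$ and $\beta<1/(6\sigma\delta)$. There is a two-class workload, with Poisson arrivals, deterministic sizes and unit weights, with the following property. Every policy with mean field ratio at most $1+\delta$ on it fails to be persistently $(\sigma,\beta)$-competitive for all large $n$. If the policy is memoryless, it fails to be $(\sigma,\beta)$-competitive.*

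*Proof.* Take $\varepsilon$ small and $H$ large. Set $h_1=H$, $h_2=H^2$, $z=H^{-3}$ and $T=\delta z$. Choose $\Delta\le\sqrt\varepsilon\,zT$ such that $T/\Delta$ is an integer.

Class-1 jobs have size 1, and class-2 jobs have size $h_2\Delta/\sqrt\varepsilon$. Their arrival rates are thus $n$ and $\sqrt\varepsilon\,zn/\Delta$.

Choose $t$ uniformly from $[0,\tau]$, with $\tau$ as in Lemma 1. Divide $[t,t+T]$ into slices of length $\Delta$, and consider three events:

1. The system is starved at $t$.
2. $\int_t^{t+T}N_2\ge(1-\varepsilon)znT$.
3. At most $(\delta+\varepsilon)zn$ class-1 jobs arrive in the window, and at most $2\sqrt\varepsilon\,zn$ class-2 jobs arrive in each slice.

The first has probability at least $\kappa$. By Lemma 1 and Markov's inequality, the second fails with probability at most $\kappa/2+T/(\varepsilon\tau)$. The third fails with probability tending to zero as $n\to\infty$.

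For large $n$ and $\tau$, some sample path and some $t$ satisfy all three. Our input consists of the arrivals on this path up to time $t+T$. Because the policy is online, its cost after $t$ is at least $(1-\varepsilon)znT$.

We now schedule the residual input on $n/\sigma$ cores.

**Class 2.** Run the jobs present at $t$ during the first slice. Run the arrivals of each slice during the following interval of length $\Delta$. Give each job $h_2/\sqrt\varepsilon$ cores, so that it finishes in its interval when $p$ is near 1.

Since $h_2N_2(t)\le\varepsilon n$, this uses at most $\max\{\sqrt\varepsilon\,n,\,2n/H\}\le n/\sigma$ cores. Each job stays for at most $2\Delta$ time after $t$. The cost is at most
$$2\Delta\left(n+2\sqrt\varepsilon\,zn\,T/\Delta\right)\le6\sqrt\varepsilon\,znT.$$

**Class 1.** There are at most $2(\delta+\varepsilon)zn$ jobs, each of remaining size at most 1. At time $t+T+\Delta$, give each of them $1/(2\sigma(\delta+\varepsilon)z)$ cores. For $p$ near 1, their cost is at most
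$$2(\delta+\varepsilon)zn\,\big(T+\Delta+2\sigma(\delta+\varepsilon)z\big).$$

As $\varepsilon\to0$, the sum of these two bounds, divided by $znT$, tends to $2\delta(1+2\sigma)\le6\sigma\delta$. Hence the ratio exceeds $\beta$ for small $\varepsilon$. ∎

In particular, for every $\sigma$ and $\beta$, there is a workload on which no memoryless $(\sigma,\beta)$-competitive policy is mean field optimal.

## 6. Stronger lower bounds: counting policies

An adversary can keep a counting policy in a starved state by maintaining the job counts. We first record what that state provides.

### 6.1. Starved pairs

**Lemma 2.** *In the setting of Lemma 1, consider either GLAM or a counting policy with mean field ratio at most $1+\delta$. For $H$ large, $p$ near 1 and all large $n$, there are positive integers $a,b$ with*
$$a\le(\delta+\varepsilon)zn,\qquad b\ge(1-\varepsilon)zn,\qquad a+b\le\varepsilon n,\qquad (a/n)^{1-p}\ge1-\varepsilon.$$
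*When exactly $a$ class-1 jobs and $b$ class-2 jobs are present, their respective per-job rates $V$ and $v$ satisfy*
$$0<V\le(1+\varepsilon)n/a,\qquad v\le\varepsilon n/b.$$
*If $\delta+2\varepsilon<1$, then also $v>0$.*

*Proof.* For a counting policy with ratio at most $1+\delta$, take $(a,b)=(N_1,N_2)$ in a starved state. We have $h_1a\le(\delta+\varepsilon)n/H^2$ and $h_2b\le\varepsilon n$. For large $H$, this gives $h_1a\le\varepsilon n$ and $a+b\le\varepsilon n$. In particular, the counting property applies.

Since $G\le\varepsilon n$, we have $\Lambda_1\ge(1-\varepsilon)n+h_1a$. Thus $a\ge1$ and $V>0$. Each class-1 job has at most $n/a$ cores, so
$$(1-\varepsilon)n+h_1a\le aV\le a(n/a)^p+h_1a\le(1+\varepsilon)n.$$
This proves the bounds on $V$ and on $(a/n)^{1-p}$.

Also $bv\le K_2+h_2b\le\varepsilon n$. If $v=0$, then $P=b\ge(1-\varepsilon)zn$. This contradicts the first starvation condition when $\delta+2\varepsilon<1$.

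For GLAM, take $a=\lfloor\delta zn\rfloor$ and $b=\lceil zn\rceil$. As $p\to1$,
$$f_i(k)=\frac{pk^{p-1}}{(1-p)k^p+h_i}\longrightarrow\frac1{h_i}$$
uniformly on bounded ranges of $k\ge1$. Thus $f_1((n-b)/a)>f_2(1)$ for $p$ near 1 and large $n$. GLAM gives each class-2 job one core and each class-1 job $(n-b)/a$ cores.

Hence $v=1+h_2$ and $0<V\le n/a+h_1$. The stated bounds follow from $h_2z\le1/H$ and from $(\delta z/2)^{1-p}\to1$ as $p\to1$. ∎

**Lemma 3.** *Let $(a,b)$ be as in Lemma 2, with $\varepsilon\le1/\sigma$, and put $B=\lceil1/\varepsilon\rceil$. For $p$ near 1, large $n$ and any $y>0$, a machine with $n/\sigma$ cores can finish:*

*(i) up to $b$ class-2 jobs, each of size at most $yn/b$, in time $\sigma y$;*

*(ii) up to $\lceil a/B\rceil$ class-1 jobs, each of size at most $yn/a$, in time $\sigma y/((1-\varepsilon)^3B)$.*

*Proof.* For (i), use width $n/(\sigma b)$. It lies in $[1,2/z]$, where $u_2(k)\ge k$.

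For (ii), use width $k=n/(\sigma\lceil a/B\rceil)\ge1$. Lemma 2 implies $a\to\infty$ with $n$. Thus $(1-\varepsilon)Bn/(\sigma a)\le k\le Bn/a$ for large $n$. Taking $B^{p-1}\ge1-\varepsilon$, we get
$$u_1(k)\ge k\cdot k^{p-1}\ge kB^{p-1}(a/n)^{1-p}\ge(1-\varepsilon)^3\frac{Bn}{\sigma a}.\qquad∎$$

### 6.2. Batches

**Theorem 2.** *Let $\delta>0$ and $\beta<2+2/\delta$. There is a two-class workload, with Poisson arrivals, exponential sizes and unit weights, with the following property. For every counting policy with mean field ratio at most $1+\delta$ on it, and every large $n$, some batch costs more than $\beta$ times its optimum on $n$ cores.*

*Proof.* Take $(a,b)$ from Lemma 2. Release $a$ class-1 jobs of size $(1+\varepsilon)n/a$ and $b$ class-2 jobs of size $\varepsilon n/b$. The policy completes nothing before time 1, so its cost is at least $a+b$.

By Lemma 3 with $\sigma=1$, an offline schedule finishes class 2 by time $\varepsilon$. It then runs class 1 in $B$ consecutive groups of nearly equal size, larger groups first. Each group takes time at most $(1+\varepsilon)/((1-\varepsilon)^3B)$, and the average group index of a job is at most $(B+1)/2$.

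Since $a/(a+b)\le(\delta+\varepsilon)/(1+\delta)$, the offline cost divided by $a+b$ is at most
$$\varepsilon+\frac{\delta+\varepsilon}{1+\delta}\cdot\frac{(1+\varepsilon)^2}{2(1-\varepsilon)^3}.$$
This tends to $1/(2+2/\delta)$ as $\varepsilon\to0$. ∎

### 6.3. One policy for all workloads

An attraction of GLAM is that the same rule serves every workload. For a counting policy, this property allows a cascade. The jobs that are starved in one phase become the favored jobs of the next phase. By then, the offline schedule has already finished them.

**Theorem 3.** *Let $\delta>0$, $1\le\sigma<1/\delta$ and $\beta\ge1$. There is a finite family of two-class workloads, with Poisson arrivals, exponential sizes and unit weights, with the following property. Every counting policy with mean field ratio at most $1+\delta$ on all of them fails to be $(\sigma,\beta)$-competitive for all large $n$.*

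*Proof.* **Parameters.** Fix $\sigma_1\in(\sigma,1/\delta)$. Choose $\varepsilon$ so small that $\delta_1=(\delta+\varepsilon)/(1-\varepsilon)$ satisfies $\delta_1\sigma_1<1$, that $(\sigma+1)\varepsilon<1/(2\beta)$, and that
$$\sigma\varepsilon+\frac{\sigma\big(\varepsilon+(1+\varepsilon)/\sigma_1\big)}{(1-\varepsilon)^3}\le1.\tag{6}$$
Since $\delta_1<1$, we have $\delta+2\varepsilon<1$.

Take a large integer $L$, and then a large $H$. Define classes $1,\dots,L+1$ with $h_j=H^j$ and a common exponent $p$ near 1. For $j\le L$, put
$$z_j=\delta_1^{L-j}H^{-L-2}.$$
Each triple $(h_j,h_{j+1},z_j)$ is $H$-separated. The $L$ associated workloads form our family.

For workload $j$, Lemma 2 gives counts $(a_j,b_j)$ and positive rates $(V_j,v_j)$. The choice of $z_j$ ensures that, for $j<L$,
$$a_{j+1}\le(\delta+\varepsilon)z_{j+1}n=(1-\varepsilon)z_jn\le b_j.$$
Set $a_{L+1}=0$.

**The input.** There are $L$ consecutive phases. Phase $j$ has length $T_j=\sigma_1^{-(j-1)}$ and consists of $B$ equal slices.

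At time 0, release $a_1$ class-1 jobs of size $V_1T_1$. During phase $j$, release two kinds of class-$(j+1)$ jobs:

- *Long jobs.* There are $a_{j+1}$ of these, divided into $B$ groups of nearly equal size. One group arrives at the start of each slice. A long job that arrives with time $r$ left in the phase has size $v_jr+V_{j+1}T_{j+1}$.
- *Short jobs.* At the start of each slice, release enough jobs of size $v_jT_j/B$ to bring the number of class-$(j+1)$ jobs to $b_j$.

By induction over the slices, the policy holds exactly $a_j$ class-$j$ jobs and $b_j$ class-$(j+1)$ jobs throughout phase $j$. Indeed, at these counts, short jobs finish exactly when their slice ends, and the class-$j$ jobs finish exactly when phase $j$ ends. The policy's cost is therefore at least $\sum_jb_jT_j$.

**The offline schedule.** Postpone the initial $a_1$ jobs. In each slice of phase $j$, first run the short jobs. By Lemma 3(i), this takes time at most $\sigma\varepsilon T_j/B$.

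Then run the new group of long jobs, if there is one. Since $a_{j+1}\le b_j$, each has size at most
$$\frac{n}{a_{j+1}}\,T_j\left(\varepsilon+\frac{1+\varepsilon}{\sigma_1}\right).$$
Apply Lemma 3(ii) to workload $j+1$. By (6), both steps fit within the slice. The jobs released in phase $j$, other than the initial ones, therefore cost at most
$$\sigma\varepsilon b_jT_j+a_{j+1}T_j/B\le(\sigma+1)\varepsilon b_jT_j.$$

After phase $L$, run the initial jobs in $B$ groups. They finish by time
$$D_0=\frac{\sigma_1}{\sigma_1-1}+\frac{\sigma(1+\varepsilon)}{(1-\varepsilon)^3},$$
which does not depend on $L$. Moreover, $a_1/(b_LT_L)\le(\delta_1\sigma_1)^{L-1}$.

The offline cost divided by the policy's cost is thus at most
$$(\sigma+1)\varepsilon+D_0(\delta_1\sigma_1)^{L-1}.$$
This is below $1/\beta$ for large $L$. ∎

**Corollary 1.** *For every $\sigma\ge1$ and every $\beta$, GLAM fails to be $(\sigma,\beta)$-competitive for all large $n$. Its ratio on batches with $\sigma=1$ is also unbounded.*

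*Proof.* The last two proofs use the mean field guarantee only through Lemma 2. That lemma holds for GLAM with every $\delta>0$. ∎

## 7. A matching policy: CAP

### 7.1. Intuition behind CAP

The lower bounds exploit states in which jobs of small total weight hold all the cores. CAP spreads the cores over a total weight of at least $Q$, by limiting job $j$ to $c_jn/Q$ cores.

The jobs at this limit have total weight at most $Q$. Near the operating point, we can therefore afford $Q\approx\delta nZ^*$. Above the operating point, $Q$ grows with the excess weight, so CAP approaches equal sharing under severe congestion.

### 7.2. Defining CAP

Fix a workload and $0<\delta\le1$. CAP has two further parameters, a share $f$ and a price $\ell$, satisfying
$$0<f\le1/4,\qquad 0<\ell f\le\delta Z^*/4.$$
The next lemma chooses target widths that either leave a share $f$ of the cores free or are efficient at price $\ell$.

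**Lemma 4.** *There are widths $\bar k_i\ge1$ and a number $\eta>0$ such that $z_i=(1+\eta)\rho_i/s_i(\bar k_i)$ satisfies*
$$Z:=\sum_ic_iz_i\le Z^*+2\ell f,\qquad\sum_iz_i\bar k_i\le1,$$
*and at least one of the following holds:*

*(A) $\sum_iz_i\bar k_i\le1-f$.*

*(B) $\bar k_i/s_i(\bar k_i)\le(k+c_i/\ell)/s_i(k)$ for every $i$ and every $k>0$.*

*Proof.* For a vector of widths, let $Y$ and $U$ be its cost and core usage in (1).

Any two vectors can be mixed so that $Y$ and $U$ are at most the corresponding convex combinations. To see this, process a given fraction of a unit job at one width and the rest at the other. Suppose this takes time $t$ and core-time $A$. By concavity, $t\,s_i(A/t)\ge1$, so the constant width $A/t$ needs no more time or core-time.

Mix a nearly optimal vector with the all-ones vector. This gives $k^0$ with $U^0<1$ and $Y^0<Z^*+\ell f$. Let $k_i^1$ minimize $(c_i+\ell k)/s_i(k)$ over $[1,k_i^0]$. Then
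$$U^1\le U^0,\qquad Y^1\le Y^0+\ell(U^0-U^1).$$

The vector $k^1$ satisfies (B). For $1\le k\le k_i^0$, this follows from minimality. For $k<1$, the right side of (B) is at least its value at 1. For $k>k_i^0$, it follows because $k/s_i(k)$ is nondecreasing.

If $U^0-U^1\le f$, take $\bar k=k^1$. Otherwise, mix $k^0$ and $k^1$, with weight $f/(U^0-U^1)$ on the latter, to obtain $U<1-f$. In both cases $Y<Z^*+2\ell f$. The strict inequalities leave room for $\eta$. ∎

Since $Z^*\le Z\le(1+\delta/2)Z^*$, we can define
$$q=\frac{(1+\delta)Z^*}{Z}-1\in[\delta/3,\delta],\qquad Q_0=qnZ\le\delta nZ^*.$$
Note that $nZ+Q_0=(1+\delta)nZ^*$.

**Definition 2 (CAP).** When the total weight present is $C>0$, set
$$Q=\min\big\{C,\ \max\{Q_0,\ C-nZ\}\big\}.$$
A job $j$ of class $i$ has *guaranteed width*
$$g_j=\min\left\{\bar k_i,\ \frac{nz_i\bar k_i}{N_i},\ \frac{c_in}{Q}\right\}.$$
Jobs of classes outside the workload have $g_j=0$. Writing $c_j$ for the weight of job $j$, allocate
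$$k_j=\max\{g_j,\ c_jw\},$$
where $w\ge0$ is the largest value for which $\sum_jk_j\le n$.

The guaranteed widths sum to at most $n$, so CAP is well defined. It is memoryless and counting. Since $w\le n/C\le n/Q$,
$$\sum_jk_j=n,\qquad c_jw\le k_j\le c_jn/Q.\tag{7}$$

Call job $j$ *basic* if $k_j=g_j>0$. Non-basic jobs hold at most $wC$ cores, and $wC\ge n-\sum_jg_j$. Hence
$$w<fn/C\quad\Longrightarrow\quad\text{(B) holds, and basic jobs hold at least }(1-f)n\text{ cores}.\tag{8}$$

### 7.3. The mean field ratio of CAP

We use nested boxes of states. Service is fast enough inside each box to push the system into the next smaller box. A maximal inequality controls the effect of the times when the system is outside the box.

**Theorem 4.** *For every workload and $0<\delta\le1$, CAP has mean field ratio at most $1+\delta$ on the workload to which it is tuned.*

*Proof.* For $u\ge1$, define
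$$M_i(u)=\max\{nz_i,\ uz_i\bar k_iQ_0/c_i\}.$$
Then $\sum_ic_iM_i(u)\le nZ+uQ_0$. Also $M_i(u)\ge c_0nu$ for a constant $c_0>0$ independent of $n$ and $u$.

Suppose $N_i\le M_i(u)$ for every $i$. Then $Q\le uQ_0$, so each class-$i$ job has width at least
$$\frac{nz_i\bar k_i}{M_i(u)}=\min\left\{\bar k_i,\ \frac{c_in}{uQ_0}\right\}.$$
By concavity, its speed is at least
$$\frac{nz_is_i(\bar k_i)}{M_i(u)}=\frac{(1+\eta)n\rho_i}{M_i(u)}.\tag{9}$$

Choose $\zeta\in(0,1)$ such that $\theta_0=1/((1-\zeta)(1+\eta))<1$. Fix $\theta\in(\theta_0,1)$, and put $u_l=\theta^{-l}$ for $l\ge0$. Note that $M_i(u_l)\ge\theta M_i(u_{l+1})$.

Let $E_l$ be the set of times in $[0,\tau]$ when $N_i>M_i(u_l)$ for some $i$. Write $\pi_l=\mathbf E|E_l|/\tau$.

The one-sided Hardy–Littlewood inequality [17] states that, for a measurable set $E$, the set
$$E'=\{t:\ |E\cap[t-r,t]|>\zeta r\text{ for some }r>0\}$$
has measure at most $|E|/\zeta$.

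Take $t\in[0,\tau]\setminus E_{l+1}'$. By (9), a class-$i$ job of age $r$ that is present at $t$ has received at least $rv_i$ work, where
$$v_i=\frac{n\rho_i}{\theta_0M_i(u_{l+1})}.$$
Thus $N_i(t)\le I_i(t)$, where $I_i(t)$ counts the class-$i$ arrivals whose size is at least $v_i$ times their age. If also $t\in E_l$, then $I_i(t)>\theta M_i(u_{l+1})$ for some $i$.

The variable $I_i(t)$ depends only on the input. Lemma 6 in Appendix A bounds its upper tail. For some $c>0$ and all large $n$, we obtain
$$\pi_l\le\pi_{l+1}/\zeta+2m\,e^{-cnu_{l+1}}.$$

For fixed $n$ and $\tau$, $\pi_l$ is at most the probability of more than $c_0nu_l$ arrivals in $[0,\tau]$. Renewal counts have all moments, so $\zeta^{-l}\pi_l\to0$. Iterating the recursion gives
$$\pi_l\le2m\sum_{r\ge0}\zeta^{-r}e^{-cnu_{l+r+1}},$$
uniformly in $\tau$. Consequently,
$$\frac1\tau\mathbf E\int_0^\tau C\,dt\le nZ+Q_0+\sum_{l\ge0}\pi_l\,(nZ+u_{l+1}Q_0)=(1+\delta)nZ^*+o(n).\qquad∎$$

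### 7.4. The competitive ratio of CAP

Fix a finite input and an offline schedule on $n/\sigma$ cores. We may take that schedule to be piecewise constant. By concavity, averaging its widths between consecutive arrivals and completions delays no job.

Let $\hat C(t)$ be the weight present in the offline schedule. Write $\mathrm{OPT}=\int\hat C$ and $\mathrm{ALG}=\int C$. The latter is finite, because CAP uses all the cores whenever a job is present.

Suppose CAP processes a point of job $j$'s work at time $t$, with width $k_j>0$. Let $\hat t$ and $\hat k_j$ be the time and width at which the offline schedule processes that same point. We call the job:

- *wide* if $k_j>\hat k_j$, and *narrow* otherwise;
- *early* if $t<\hat t$, and *late* otherwise;
- *good* if it is narrow and late.

Since $s_j(k_j)\,dt=s_j(\hat k_j)\,d\hat t$, we have
$$
\begin{aligned}
dt&\le d\hat t &&\text{if } j\text{ is wide},\\
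k_j\,dt&\le\hat k_j\,d\hat t &&\text{if } j\text{ is narrow},\\
k_j\,dt&\le(\hat k_j+c_j/\ell)\,d\hat t &&\text{if } j\text{ is basic and (B) holds}.
\end{aligned}\tag{10}
$$

Let $W(t)$ be the weight of the wide jobs, and let $D(t)$ be the weight of the jobs that are wide or early. Early jobs are still present offline. Hence
$$\int W\le\mathrm{OPT},\qquad\int D\le2\,\mathrm{OPT}.\tag{11}$$

We rank the jobs present under CAP in two ways, breaking ties in a fixed order. Let $R_j(t)$ be the weight of those released no later than $j$. Let $\hat R_j(t)$ be the weight of those completed offline no earlier than $j$. Then
$$R_j(t)\le C(\hat t)\ \text{ if } j\text{ is late},\qquad \hat R_j(t)\le\hat C(\hat t)\ \text{ if } j\text{ is early or the input is a batch}.\tag{12}$$
In each case, all the counted jobs have been released by $\hat t$ and are unfinished then in the relevant schedule.

Finally, let $\varphi\ge0$ be nondecreasing and let $0<Q'\le Q$. If a set $J$ of jobs holds at least $yn$ cores, then
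$$\sum_{j\in J}k_j\varphi(R_j)\ge\frac n{Q'}\int_0^{yQ'}\varphi(r)\,dr.\tag{13}$$
To see this, spread the mass $k_j$ uniformly over $(R_j-c_j,R_j]$. These intervals are disjoint, and (7) bounds the density by $n/Q'$. The integral of $\varphi$ is smallest when the mass lies as far left as possible. The same inequality holds for $\hat R_j$.

**Lemma 5.** *Let $\varphi$ be nondecreasing and concave, with $\varphi(0)=0$ and $\varphi(r)\le Mr$. Then*
$$\int\sum_{j\text{ good}}k_j\varphi(R_j)\,dt\le\frac n\sigma\int\varphi(C)\,dt,\tag{14}$$
$$\int\left(\frac{\varphi(Q)}2-\frac{\varphi(C)}\sigma\right)dt\le2M\cdot\mathrm{OPT}.\tag{15}$$

*Proof.* For (14), change variables from $t$ to $\hat t$ for each job, using (10) and (12). The offline widths sum to at most $n/\sigma$.

By (7), good jobs hold at least $n(1-D/Q)^+$ cores. Concavity gives $\int_0^Q\varphi\ge Q\varphi(Q)/2$. Thus (13) yields
$$\sum_{j\text{ good}}k_j\varphi(R_j)\ge\frac nQ\int_0^{(Q-D)^+}\varphi\ \ge\ n\left(\frac{\varphi(Q)}2-MD\right).\tag{16}$$
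Combining this with (11) and (14) proves (15). ∎

**Theorem 5.** *Let CAP be tuned to any workload, with $0<\delta\le1$. The following hold for every $n$, with absolute constants in the $O(\cdot)$ terms.*

*(a) For every $\sigma>2$, CAP is $(\sigma,\beta)$-competitive with $\beta=56\sigma^2/((\sigma-2)^2\delta)$.*

*(b) For each $\sigma\ge3$, a suitable choice of $f,\ell$ gives $\beta=O(1+1/(\sigma\delta))$.*

*(c) A suitable choice of $f,\ell$ gives ratio at most $2/\delta+O(\delta^{-2/3})$ on batches with $\sigma=1$.*

*Proof.* Put $\psi(r)=\min\{r,Q_0\}$. We repeatedly use the fact that
$$Q<C\quad\Longrightarrow\quad Q\ge Q_0\ \text{ and }\ C\le Q+nZ.\tag{17}$$

**Part (a).** Set $A=(\sigma+2)/(\sigma-2)$ and $\varphi(r)=r+(A/q)\psi(r)$. If $Q<C$, then $\varphi(Q)=Q+AnZ$ and $\varphi(C)\le Q+(A+1)nZ$. Hence, in all states,
$$\varphi(Q)\ge\frac A{A+1}\varphi(C)=\frac{\sigma+2}{2\sigma}\varphi(C).$$
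Since $\varphi(C)\ge C$, inequality (15) gives
$$\frac{\sigma-2}{4\sigma}\,\mathrm{ALG}\le2(1+A/q)\,\mathrm{OPT}.$$
The claim follows from $q\ge\delta/3$.

**Part (b).** Part (a) covers $3\le\sigma\le32$. For $\sigma\ge32$, choose $f=8/\sigma$ and $\ell=\delta Z^*/(4f)$.

Among the times when CAP holds a job, let $S$ consist of those with $w\ge fn/C$ or $Q\ge C/2$. Let $S^c$ consist of the rest. On $S$,
$$\sum_{j\text{ good}}k_jR_j\ge fn(C/4-D).$$
Indeed, if $w\ge fn/C$, the sum is at least $(fn/C)(C-D)^2/2$. If $Q\ge C/2$, it is at least $n(Q/2-D)^+$ by (16).

Applying (14) with $\varphi(r)=r$ gives
$$\int_SC\le8\,\mathrm{OPT}+\tfrac12\mathrm{ALG}.\tag{18}$$

On $S^c$, (17) gives $Q\ge Q_0$ and $C<2nZ$. By (8), basic jobs hold at least $3n/4$ cores. So either the early or the late basic jobs hold at least $3n/8$.

Let $r_j=R_j$ for late jobs and $r_j=\hat R_j$ for early jobs. By (13) with $Q'=Q_0$,
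$$\sum_{j\text{ basic}}k_j\psi(r_j)\ge nQ_0/16\ge nqC/32\qquad\text{on }S^c.$$
On the other hand, (10) and (12) imply
$$\int_{S^c}\sum_{j\text{ basic}}k_j\psi(r_j)\le\frac n\sigma\left(\int\psi(C)+\mathrm{OPT}\right)+\frac{Q_0}{\ell}\,\mathrm{OPT}.$$

Since $\psi(Q)=\psi(C)$, inequality (15) gives $\int\psi(C)\le5\,\mathrm{OPT}$. Also $Q_0/(\ell n)\le32/\sigma$. Therefore
$$\int_{S^c}C\le\frac{1216}{q\sigma}\,\mathrm{OPT}.$$
Together with (18), this proves (b).

**Part (c).** Choose $f=\delta^{2/3}/4$ and $\ell=\delta^{2/3}Z^*$. Lemma 4 gives $q=\delta(1-O(\delta^{1/3}))$, and we have $Q_0/(\ell n)\le\delta^{1/3}$.

Now let $S$ consist of the times with $w\ge fn/C$ or $Q\ge fC/2$. For a batch, (10) and (12) give
$$\int\sum_{j\text{ narrow}}k_j\hat R_j\le n\,\mathrm{OPT}.$$
If $w\ge fn/C$, the integrand is at least $(fn/C)(C-W)^2/2$. By (13), it is always at least $n(Q/2-W)$. On $S$ it is therefore at least $n(fC/4-W)$, and so
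$$\int_SC\le(8/f)\,\mathrm{OPT}.$$

On $S^c$, (17) gives $Q\ge Q_0$ and $(1-f)C<nZ$. By (8) and (13),
$$\sum_{j\text{ basic}}k_j\psi(\hat R_j)\ge n(1-f)^2Q_0/2\ge n(1-f)^3qC/2.$$
By (10) and (12), the integral of the left side over $S^c$ is at most $(n+Q_0/\ell)\,\mathrm{OPT}$. Hence
$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\le\frac8f+\frac{2(1+\delta^{1/3})}{(1-f)^3q}=\frac2\delta+O(\delta^{-2/3}).\qquad∎$$

Because CAP is memoryless, the guarantees in (a) and (b) are also persistent.

## 8. Conclusion

A memoryless policy cannot combine the mean field optimality of [1] with a competitive ratio that is bounded across workloads, whatever constant factor of extra cores it receives. Giving up a factor $1+\delta$ in mean field makes such a ratio possible.

For deterministic memoryless policies that are tuned to the workload and may time-share a core, the best ratio that can be guaranteed on every workload is
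$$\Theta\!\left(1+\frac1{\sigma\delta}\right)\qquad(\sigma\ge3,\ 0<\delta\le1).$$
For counting policies on batches, it is $(2+o(1))/\delta$.

Several questions remain open. We do not know whether a single counting policy can achieve $1+\delta$ on all workloads and be competitive at $\sigma=O(1/\delta)$, which would match Theorem 3. Our upper bound for general inputs does not cover $1<\sigma\le2$. Finally, for policies with memory, Theorem 1 concerns only persistent competitiveness, and it makes no claim about their ratio measured from time 0.

## Appendix A. A tail bound for renewal input

**Lemma 6.** *Fix one class of a workload, and let $0<\theta_0<\theta<1$. For $M>0$, put $v=n\rho/(\theta_0M)$. Let $I(t)$ count the arrivals up to time $t$ whose size is at least $v$ times their age. There are $c,M_0>0$, independent of $n$ and $t$, such that*
$$\Pr(I(t)>\theta M)\le2e^{-cM}\qquad\text{for all }M\ge M_0.$$

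*Proof.* Extend the stationary arrival process to negative times, which can only increase $I(t)$. Looking back from $t$, the $(l+1)$st most recent arrival has age at least $S_l/(n\lambda)$. Here $S_l$ is a sum of $l$ independent copies of $\lambda A$, each of mean 1.

Choose $\xi\in(0,1)$ with $(\theta_0+\xi)/(1-\xi)<\theta$. The variable $1-\xi-\lambda A$ is bounded above and has negative mean. Hence $\mathbf E\,e^{\omega(1-\xi-\lambda A)}\le1$ for some $\omega>0$.

The maximal inequality for nonnegative supermartingales shows that, except with probability at most $e^{-\omega\xi M}$,
$$S_l\ge(1-\xi)l-\xi M\qquad\text{for all }l.$$
On this event, the $(l+1)$st most recent arrival is counted only if its size $X^{(l)}$ satisfies
$$n\lambda X^{(l)}/v\ge(1-\xi)l-\xi M.$$
These conditions involve only the sizes, so they are independent across $l$. The expected number that hold is at most
$$1+\frac{n\rho/v+\xi M}{1-\xi}=1+\frac{\theta_0+\xi}{1-\xi}M.$$
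For large $M$, this is below $\theta M$ by a constant factor. The Chernoff bound completes the proof. ∎
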